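# DROPPING CONFLICTING PREFERENCES TURNS DPO INTO NASH BARGAINING

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Conflict-Disentangled DPO reverses the preference pairs that a behavioral predictor flags. If several predictors reverse labels in turn, the last one overrides the others. Dropping every flagged pair treats the predictors symmetrically, but it specifies no trade-off among them. We show that DPO supplies one. For a log-linear policy and $m\ge2$ linearly independent predictors, gradient descent on the surviving pairs converges in direction to the **Nash bargaining solution**, with no symmetry assumption on the comparisons. With $N$ pairs and $k\to\infty$ updates, this holds if and only if $k=o(N^{1+2/m})$. Much longer training selects a weighted Nash solution whose bargaining powers remain random as $N\to\infty$. Each power has mean exactly $1/m$, and for two objectives in the plane it is uniform on $[0,1]$. We also determine when the original annotators take part in the bargain and how the correction threshold changes its outcome.

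## 1 INTRODUCTION

Preference labels can reward behaviors that a developer wants to remove. Anonymous (2027) fit predictors of harmful compliance, sycophancy, and hallucination. Their method, CD-DPO, reverses the pairs flagged by one predictor before running Direct Preference Optimization (DPO; Rafailov et al., 2023). For log-linear policies and rotationally invariant comparisons, they prove that training moves directly against that predictor.

A developer will usually want to correct all three behaviors at once. Repeated reversal cannot do this, since at the default threshold each pass overwrites the previous labels. The same paper's `drop` baseline does compose: a pair survives when no predictor objects, in whatever order the predictors are applied. A similar filter underlies Reward Consistency Sampling (Xu et al., 2025). Every surviving pair agrees with every positive combination of the objectives, so fitting the labels does not determine a compromise. This leaves a question: *when every objective can veto a pair, which compromise does DPO choose?*

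The answer is decided by pairs on which all objectives are nearly tied. On these pairs, the loss is inversely proportional to the product of the weights that the policy gives the objectives. At a fixed norm, maximizing that product is equivalent to maximizing the product of the objectives' gains, which is the rule of Nash (1950). A finite dataset eventually runs out of near ties, and a different limit takes over. We make three contributions.

- **Identifying the compromise and its exact range.** DPO selects the Nash solution precisely when the number of updates is $o(N^{1+2/m})$. Existing Nash methods build bargaining into the objective or optimizer. Here it arises from filtering alone (Section 3.2).
- **Describing longer training.** Beyond that range, DPO selects random bargaining powers. We find their mean in every dimension and their law in the plane, and show that many additional Gaussian features make them equal again (Section 3.3).
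- **Determining who has influence.** A single noiseless annotator counts as one more bargainer, whereas noisy annotators have no effect on the limit. A positive threshold removes a predictor from the bargain, and a common negative threshold gives the max–min solution (Section 4).

## 2 VETOES AND BARGAINING

We recall the policy model (Section 2.1), define the filter (Section 2.2), and describe trade-offs by bargaining powers (Section 2.3).

### 2.1 Preliminaries

Following Anonymous (2027), responses are vectors $Z\in\mathbb R^p$, and the policy satisfies $\mathrm dP_\theta/\mathrm dP_0\propto\exp(\theta^\top Z)$. Let $D$ be the chosen response minus the rejected response. The DPO loss of the pair is $\ell(\beta\theta^\top D)$, where $\ell(t)=\log(1+e^{-t})$. Rescaling $D$ lets us take $\beta=1$. We write $\widehat\theta=\theta/\|\theta\|$.

### 2.2 Filtering with several predictors

Let $a_1,\dots,a_m$ be linearly independent unit vectors, with larger $a_j^\top Z$ meaning that predictor $j$ sees less of its unwanted behavior. Collect them as the rows of $A$ and put $G=AA^\top$. A pair is *kept* if

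$$a_j^\top D\ge-\tau_j\quad\text{for every }j.$$

Thus a pair is dropped exactly when CD-DPO, run with some predictor $j$ and threshold $\tau_j$, would reverse it. Until Section 4 we use the default $\tau_j=0$.

Given $N$ independent pairs, we run gradient descent from $\theta_0=0$ on

$$L_N(\theta)=\frac1N\sum_{i\text{ kept}}\ell(\theta^\top D_i).$$

The fixed step size $\eta>0$ satisfies $\eta\,\mathbb E[\|D\|^2\mathbb 1\{\text{kept}\}]<4$. *Population training* uses $\mathbb EL_N$ instead.

### 2.3 Bargaining powers

For a positive probability vector $\lambda$, the weighted Nash direction (Kalai, 1977) is

$$d(\lambda)=\operatorname*{argmax}_{\|d\|\le1,\ Ad\ge0}\ \prod_{j=1}^m(a_j^\top d)^{\lambda_j}.$$

The entries of $\lambda$ are the *bargaining powers*. Equal powers give the Nash direction $d_\star$. By Lemma B.1,

$$d(\lambda)=A^\top w,\qquad w>0,\qquad w_j(Gw)_j=\lambda_j.\tag{1}$$

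We write $w^\star$ for the weights of $d_\star$.

**Meaning for the policy.** Suppose $P_0$ is rotationally invariant, nondegenerate, and has a finite moment generating function. Then $P_\theta$ has mean $M\widehat\theta$, where $M=M(\|\theta\|)>0$. No policy with the same or smaller KL divergence from $P_0$ has a longer mean vector (Anonymous, 2027, Lemma C.1). Hence $\widehat\theta=d_\star$ says that $P_\theta$ is the Nash bargaining solution among *all* policies within its KL budget, with $P_0$ as the disagreement point. Only this interpretation uses symmetry of $P_0$.

## 3 WHAT DPO LEARNS FROM THE SURVIVING PAIRS

We state the condition on near ties (Section 3.1), then analyze training before and after those ties are exhausted (Sections 3.2 and 3.3).

### 3.1 Pairs near a tie

Let $W=\ker A$. Describe a pair by its predictor margins $y=AD$ and by the orthogonal projection $u$ of $D$ onto $W$. If $W=\{0\}$, integration in $u$ means evaluation at zero.

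**Assumption 1.** The kept pairs have a sub-probability density $f(y,u)$ on $\mathbb R_+^m\times W$ such that:

1. $f(y,u)\le C(1+\|y\|+\|u\|)^{-p-3}$;
2. for almost every $u$, $f(y,u)\to f_0(u)$ as $y\to0$;
3. $\int f_0>0$, and $\int_{b^\top u<0}f_0>0$ for every nonzero $b\in W$.

The last condition says that no linear score explains all the labels on tied pairs. Conditions 2 and 3 hold whenever $D$ has a continuous density that is positive at zero. Section 4 covers noiseless labels.

### 3.2 The Nash solution and its range

Define

$$H(b)=\int_W f_0(u)\int_0^\infty\ell(t+b^\top u)\frac{t^{m-1}}{(m-1)!}\,\mathrm dt\,\mathrm du,\qquad F_\star=\frac{\min_{b\in W}H(b)}{\prod_jw_j^\star}>0.$$

**Theorem 1 (Nash bargaining from vetoes).** *Suppose Assumption 1 holds and $k=k_N\to\infty$.*

*(a) If $k=o(N^{1+2/m})$, then, in probability,*

$$\frac{\theta_k}{\big(m(m+2)F_\star\eta k\big)^{1/(m+2)}}\longrightarrow d_\star.$$

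*The same limit holds for population training.*

*(b) If $\liminf k/N^{1+2/m}>0$, then $\liminf_N\Pr\{\|\widehat\theta_k-d(\lambda)\|<\varepsilon\}>0$ for every positive probability vector $\lambda$ and every $\varepsilon>0$.*

*Both statements hold along subsequences. Consequently, for $m\ge2$,*

$$\boxed{\ \widehat\theta_k\to d_\star\text{ in probability}\iff k=o\big(N^{1+2/m}\big).\ }$$

The comparison distribution affects the speed through $F_\star$, but it has no effect on $d_\star$. The exponent has a simple interpretation. About $N\|\theta\|^{-m}$ pairs still have appreciable loss at $\theta$, and this count falls to order one after about $N^{1+2/m}$ updates.

### 3.3 Longer training

**Theorem 2 (Random bargaining powers).** *Suppose Assumption 1 holds and $k/N^{1+2/m}\to\infty$. Then $\widehat\theta_k$ converges in law to $d(\Lambda)$, where $\Lambda$ is a random positive probability vector whose support is the whole simplex. Moreover:*

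*(a) For every $G$, $p$, and $f_0$,*

$$\boxed{\ \mathbb E\Lambda_1=\dots=\mathbb E\Lambda_m=1/m.\ }$$

*(b) If $m=p=2$, then $\Lambda_1$ is uniform on $[0,1]$, whatever the angle between the objectives.*

*(c) If $f_0$ is proportional to a centered Gaussian density, $G$ is fixed, and $p\to\infty$, then $\Lambda\to(1/m,\dots,1/m)$ in probability.*

In fixed dimension, two arbitrarily large datasets from the same source can therefore produce different trade-offs when trained to convergence. Part (a) does not follow from exchanging objectives, since $G$ need have no symmetry. It comes from a scaling invariance of the near ties. Appendix B gives the proofs.

**Limitation.** The results concern log-linear policies, independent linear predictors, and plain gradient descent. They are asymptotic, and the norm grows slowly when $m$ is large. Part (c) takes $N\to\infty$ before $p\to\infty$. We obtain the law of $\Lambda$ in closed form only for $m=p=2$.

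## 4 ANNOTATORS AND THRESHOLDS

We now apply the analysis to specific label sources and compare dropping with reversal.

### 4.1 Who takes part in the bargain

Let the randomly ordered difference $X$ have a continuous even density $\varrho$, with $\varrho(0)>0$ and $\varrho(x)=O(\|x\|^{-p-3})$. The first response is chosen with probability $\pi(X)$, where $\pi(-x)=1-\pi(x)$ almost everywhere.

**Proposition 3 (Influence on the limit).** *Population training has the following limiting directions. In (a)–(c), all thresholds are zero.*

*(a) If $\pi$ is continuous, as for any mixture of linear Bradley–Terry annotators, the limit is the Nash direction of $a_1,\dots,a_m$.*

*(b) If $\pi(x)=\mathbb 1\{h^\top x>0\}$ for a unit vector $h$ outside the row space of $A$, the limit is the Nash direction of $a_1,\dots,a_m,h$.*

*(c) Let $\pi$ be a finite mixture of such rules, with positive mixture weights. Suppose the projections of their directions onto $W$ are nonzero and are not all positive multiples of one vector. Then the limit is the Nash direction of $a_1,\dots,a_m$.*

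*(d) In (a)–(c), setting some thresholds $\tau_j>0$ deletes those $a_j$ from the list, provided the list remains nonempty.*

*(e) If all $\tau_j$ equal some $\tau<0$ and $\varrho\pi>0$ everywhere, the limit is $\operatorname{argmax}_{\|d\|=1}\min_ja_j^\top d$.*

By (b) and (d), a noiseless annotator eventually overrides every predictor that has a positive threshold, however small. By (c), the annotator in (b) can lose all influence when an arbitrarily small group labels the ties differently.

### 4.2 Comparison with reversal

**Pure contamination.** Suppose the labels favor a hidden behavior $v$ and there is one predictor, $a_1=-\widehat v$, with alignment $\chi=v^\top\widehat v\in(0,1)$. In the symmetric model, reversal suppresses the behavior by $-v^\top\widehat\theta_k=\chi$. With noiseless labels, dropping converges to the bisector of $v$ and $-\widehat v$, so

$$-v^\top\widehat\theta_k\to-\sqrt{(1-\chi)/2}.$$

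The behavior increases, even with an accurate predictor. With any amount of Bradley–Terry noise, the limit is instead $+\chi$.

**Three objectives.** Take $G_{12}=G_{13}=-2/3$ and $G_{23}=2/3$. Equation (1) gives $w^\star=(5,3,3)/\sqrt{15}$. In Table 1, both reversal rules harm the first objective, while both filters improve all three.

Table 1: **Limiting gains $a_j^\top\widehat\theta$ under population training.** Values are calculated for standard Gaussian comparisons and Bradley–Terry labels.

| Correction | Objective 1 | Objective 2 | Objective 3 |
|---|---|---|---|
| Reverse in turn, predictor 3 last | −0.667 | 0.667 | 1.000 |
| Reverse by the sum of predictors | −0.258 | 0.775 | 0.775 |
| Drop, $\tau=0$ (Nash) | 0.258 | 0.430 | 0.430 |
| Drop, $\tau<0$ (max–min) | 0.350 | 0.350 | 0.350 |

## 5 CONCLUSION

Removing conflicting pairs leaves the choice of trade-off to the optimizer. In the log-linear model, DPO chooses the Nash bargaining solution until it exhausts the near ties, after about $N^{1+2/m}$ updates. Much longer training gives bargaining powers that are equal in expectation but vary between datasets. The threshold and the training length thus help determine which compromise the policy implements.

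## REPRODUCIBILITY STATEMENT

This paper reports no experiments. Appendix B proves Theorems 1 and 2 and Proposition 3.

## A RELATED WORK

### A.1 Preference correction and filtering

Anonymous (2027) analyze reversal with one predictor at threshold zero, and evaluate dropping and positive thresholds experimentally. Xu et al. (2025) select pairs on which several rewards agree and support the choice by a gradient analysis. To our knowledge, the compromise selected by such a filter has not been identified before.

### A.2 Bargaining and social choice

Nash-MTL solves the equal-power form of (1) for the task gradients at each update (Navon et al., 2022), and Shamsian et al. (2023) use the weighted form. Lemma B.1 is their characterization. Zhong et al. (2024) optimize Nash welfare explicitly in RLHF.

For unfiltered preferences, Siththaranjan et al. (2024) relate Bradley–Terry learning to the Borda count. Ge et al. (2024) show that linear loss-based rules can violate Pareto optimality, and Hollender and Kraiczy (2026) recover it for idealized comparisons that cover all directions uniformly. We identify one particular efficient outcome after filtering, and allow nonuniform comparisons.

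### A.3 Implicit bias and random convex hulls

On a fixed separable dataset, logistic gradient descent converges in direction to the maximum-margin separator (Soudry et al., 2018; Ji and Telgarsky, 2018). Ji et al. (2020) treat general losses and ask what happens under early stopping. For our model, Theorem 1 identifies the direction selected by early stopping and the exact range in which it is selected. Theorem 2 gives distributional laws for the later, maximum-margin regime.

Several proof ideas come from earlier work. Appendix B.2 is a direct instance of the stability of convex gradient flows (Attouch, 1984). Lemma B.3 makes the comparator argument of Ji et al. (2020) quantitative. Poisson approximation at a corner, and its invariance under volume-preserving diagonal maps, are familiar from random polytopes (Groeneboom, 1988; Calka and Yukich, 2017).

## B PROOFS

Sections B.1–B.4 prove Theorem 1, Section B.5 proves Theorem 2, and Section B.6 proves Proposition 3.

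Write $V=W^\perp$ and $\iota(y)=A^\top G^{-1}y$, so that $D=\iota(y)+u$. For $\theta=A^\top w+b$ with $b\in W$,

$$\theta^\top D=w^\top y+b^\top u,\qquad\|\theta\|^2=w^\top Gw+\|b\|^2.$$

Put $g(u)=C(1+\|u\|)^{-p-3}$. Then $f(y,u)\le g(u)$ and $\int_W(1+\|u\|)^{m+2}g<\infty$.

### B.1 Bargaining directions and descent inequalities

**Lemma B.1 (Powers and weights).** *Each $d(\lambda)$ is unique and satisfies (1). Conversely, a unit vector $d=A^\top w$ with $w>0$ and $Gw>0$ equals $d(\lambda)$ for $\lambda_j=w_j(Gw)_j$.*

*Proof.* A maximizer has positive gains and norm one. Its Lagrange condition is $d=\sum_j\lambda_ja_j/(a_j^\top d)$, which is (1). Conversely, for $d$ as stated and any feasible $d'$,

$$\sum_j\lambda_j\frac{a_j^\top d'}{a_j^\top d}=d^\top d'\le1,$$

with equality only at $d'=d$. The weighted AM–GM inequality shows that $d$ is the unique maximizer. □

Since $\ell''\le1/4$, the population loss has a $1/\eta$-Lipschitz gradient. So does $L_N$, with probability tending to one, and we work on that event. For any nonnegative convex $L$ with this property, gradient descent decreases $L$ by at least $\|\theta_{k+1}-\theta_k\|^2/(2\eta)$ per step. Hence

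$$\sum_k\|\theta_{k+1}-\theta_k\|^2\le2\eta L(0).\tag{2}$$

For every $\xi$ and $i<j$, it also satisfies

$$\|\theta_j-\xi\|^2\le\|\theta_i-\xi\|^2+2\eta(j-i)\big(L(\xi)-L(\theta_j)\big).\tag{3}$$

The case $j=i+1$ is Lemma 2 of Ji et al. (2020). Summing and using monotonicity of the loss gives the general case.

### B.2 From near ties to the Nash trajectory

**Lemma B.2 (Product form of the loss).** *Let $r\to\infty$ with $r^m/N\to0$. For $w>0$ and $b\in W$,*

$$r^mL_N(rA^\top w+b)\to H(b)\Big/\prod_jw_j$$

*in probability and in expectation. The function $H$ is positive, convex, and coercive.*

*Proof.* After rescaling $y$, the expectation is $\iint\ell(w^\top y+b^\top u)f(y/r,u)\,\mathrm dy\,\mathrm du$. For $i=1,2$ and $c\in\mathbb R$, slicing the orthant by $t=w^\top y$ gives

$$\int_{\mathbb R_+^m}\ell(w^\top y+c)^i\,\mathrm dy=\frac1{\prod_jw_j}\int_0^\infty\ell(t+c)^i\frac{t^{m-1}}{(m-1)!}\,\mathrm dt=O\big((1+|c|)^{m+2}\big).$$

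The case $i=1$ and domination by $g$ give the limit of the expectation. The case $i=2$ bounds the variance by $O(r^m/N)$.

Positivity and convexity of $H$ follow from those of $\ell$. By condition 3 and Fatou's lemma, $H$ tends to infinity along every ray. A finite convex function with this property is coercive. □

*Proof of Theorem 1(a).* Put $r=(\eta k)^{1/(m+2)}$, so that $r^m/N\to0$. Every subsequence has a further subsequence along which, almost surely, Lemma B.2 holds on a countable dense set and the smoothness bound eventually holds. It suffices to prove convergence for such an outcome. The same deterministic argument covers population training.

We use two facts about finite convex functions on an open convex set. Convergence on a dense subset implies locally uniform convergence. At a point where the limit is differentiable, subgradients converge to its gradient (Rockafellar, 1970, Theorems 10.8 and 24.5).

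**The rescaled loss.** Let $F_N(x)=r^mL_N(rx)$. On $\mathcal C=\{A^\top w:w>0\}\subset V$, define $F(A^\top w)=\min H/\prod_jw_j$. If $b_\star$ minimizes $H$, then for $s\in\mathcal C$,

$$s+b_\star/r\to s,\qquad F_N(s+b_\star/r)\to F(s).\tag{4}$$

The function $\underline F_N(s)=\inf_{b\in W}r^mL_N(rs+b)$ is finite and convex on $V$. For fixed $s\in\mathcal C$, the convex functions of $b$ being minimized converge locally uniformly to a coercive function. Their minima therefore converge, so $\underline F_N(s)\to F(s)$.

Moreover, $F_N(x)$ is at least $\underline F_N$ evaluated at the projection of $x$ onto $V$. Applying the subgradient inequality for $\underline F_N$ at $s$ gives

$$x_N\to x\quad\Longrightarrow\quad\liminf F_N(x_N)\ge F(s)+\nabla F(s)^\top(x-s),\tag{5}$$

where $\nabla F(s)\in V$ and $x\in\mathbb R^p$ is arbitrary.

**An explicit trajectory.** The chain rule gives $a_j^\top\nabla F=-F/w_j$. By (1), $1/w^\star_j=m\,a_j^\top d_\star$. Hence $\nabla F(\rho d_\star)=-mF_\star\rho^{-m-1}d_\star$, and

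$$s(t)=\big(m(m+2)F_\star t\big)^{1/(m+2)}d_\star$$

solves $\dot s=-\nabla F(s)$ for $t>0$.

**Convergence to this trajectory.** Put $x_N(t)=\theta_{\lfloor tk\rfloor}/r$. For $0\le t'<t\le1$, inequality (3) becomes

$$\|x_N(t)-\xi\|^2\le\|x_N(t')-\xi\|^2+2\big(t-t'+o(1)\big)\big(F_N(\xi)-F_N(x_N(t))\big).\tag{6}$$

Taking $t'=0$ and $\xi=s(1)+b_\star/r$ bounds $x_N(t)$ uniformly. From any subsequence we may thus extract one along which $x_N(t)\to x(t)$ for all rational $t$.

For rational $t'<t$, set $\delta=t-t'$ and $\xi=s(t)+b_\star/r$. Equations (4)–(6) yield

$$\|x(t)-s(t)\|^2\le\|x(t')-s(t)\|^2+2\delta\,\dot s(t)^\top(x(t)-s(t)).$$

Let $E(t)=\|x(t)-s(t)-\delta\dot s(t)\|^2$. Completing the square gives

$$E(t)\le\|x(t')-s(t)\|^2+\delta^2\|\dot s(t)\|^2.$$

Fix a rational $\epsilon>0$. On $[\epsilon,1]$ we have $s(t)=s(t')+\delta\dot s(t')+O_\epsilon(\delta^2)$, so $E(t)\le E(t')+O_\epsilon(\delta^2)$. Summing over a uniform grid and letting $\delta\to0$ gives

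$$\|x(1)-s(1)\|\le\|x(\epsilon)-s(\epsilon)\|.$$

Finally, (6) with $t'=0$, together with $F_N\ge0$, gives

$$\|x(\epsilon)-s(\epsilon)\|^2\le\|s(\epsilon)\|^2+2\epsilon F(s(\epsilon))=O(\epsilon^{2/(m+2)}).$$

Letting $\epsilon\to0$ proves $x(1)=s(1)$. □

### B.3 Training when a margin is present

**Lemma B.3 (Uniform alignment bound).** *Let $L$ be convex with a $1/\eta$-Lipschitz gradient and $L(0)\le1$. Suppose $d$ is a unit vector, $0<\gamma\le\Gamma$, $c_0>0$, $S\ge1$, and*

$$L(\rho d)\le c_0Se^{-\gamma\rho}\quad(\rho\ge1/\gamma),\qquad L(\theta)\ge c_0e^{-\Gamma\|\theta\|}\quad(\theta\in\mathbb R^p).$$

*Put*

$$T=\eta kc_0\gamma^2,\qquad x=\frac{\log T-\log(S+\frac12\log^2T)}{1+\log S}.$$

*If $T\ge3$ and $x>0$, then*

$$d^\top\widehat\theta_k\ge\frac\gamma\Gamma\left(1-\frac{\log(1+x)+\eta\Gamma^2}{x}\right).$$

*Proof.* Write $n_i=\|\theta_i\|$ and $c=(1+\log S)/\Gamma$. Inequality (3), from step $0$ to step $k$ with $\xi=(\log T)d/\gamma$, gives $L(\theta_k)\le c_0(S+\frac12\log^2T)/T$. The lower bound on $L$ then implies $n_k/c\ge x$.

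Next take $\xi_i=(\Gamma/\gamma)(n_{i+1}+c)d$. The hypotheses give $L(\xi_i)\le L(\theta_{i+1})$, so (3) gives $\|\theta_{i+1}-\xi_i\|\le\|\theta_i-\xi_i\|$. Let $\psi(n)=n-c\log(1+n/c)$, which is convex with $\psi'(n)=n/(n+c)$. Expanding the squares,

$$\frac\Gamma\gamma\,d^\top(\theta_{i+1}-\theta_i)\ge\frac{n_{i+1}^2-n_i^2}{2(n_{i+1}+c)}\ge\psi(n_{i+1})-\psi(n_i)-\frac{\|\theta_{i+1}-\theta_i\|^2}{2c}.$$

Summing and using (2) gives $(\Gamma/\gamma)d^\top\theta_k\ge\psi(n_k)-\eta/c$. Divide by $n_k$, and use $1/c\le\Gamma$ and the fact that $\log(1+x)/x$ decreases. □

We apply the lemma to $L_N$ as follows. Suppose $d^\top D_i\ge\gamma$ for all kept pairs, and every $\theta$ has $\theta^\top D_i\le\Gamma\|\theta\|$ for some kept pair. Since $e^{-t}/2\le\ell(t)\le e^{-t}$ for $t\ge0$, the hypotheses hold with

$$c_0=\frac1{2N},\qquad S=\max\Big\{1,\ 2\sum_{i\text{ kept}}e^{1-d^\top D_i/\gamma}\Big\}.\tag{7}$$

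### B.4 Poisson approximation and sharpness

From now on, $r=N^{1/m}$. The rescaled kept pairs $\Pi_N=\{(ry_i,u_i)\}$ have mean density $f(y/r,u)$. Let $\Pi$ be the Poisson process with intensity $\mathrm dy\,f_0(u)\mathrm du$ on $\mathbb R_+^m\times W$.

On any set of finite $\mathrm dy\,g(u)\mathrm du$ measure, the mean densities converge in $L^1$. The binomial counts converge to a Poisson count, and the points are independent given the count. The restrictions of $\Pi_N$ and $\Pi$ to that set can therefore be coupled to agree with probability tending to one.

By condition 3 and separation, zero is interior to the convex hull of the support of $f_0(u)\mathrm du$. Choose finitely many support points that surround zero, and small disjoint neighborhoods $U_1,\dots,U_n$ of them. Each $U_i$ has positive mass, and *any choice of one point from each $U_i$ has zero in the interior of its convex hull*. If $W=\{0\}$, take $n=1$.

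*Proof of Theorem 1(b).* Write $d=d(\lambda)=A^\top w$ and fix $0<\epsilon<1/2$. The set $O=\{y>0:\|\iota(y)-d\|<\epsilon\}$ is open, convex, and contains $Gw$. For constants $R>0$ and $R'\ge2R$, consider the event that:

1. $\Pi_N$ has exactly one point in each $RO\times U_i$, and no other point with $w^\top y\le R'$;
2. the remaining points satisfy $\sum e^{-w^\top y/R}\le1$.

The first requirement has positive limiting probability. Given it, the other $N-n$ pairs are independent, each conditioned on an event of probability $1-O(1/N)$. The conditional expectation of the sum is therefore at most

$$(1+o(1))\int_Wg\int_{y\ge0,\ w^\top y>R'}e^{-w^\top y/R}\,\mathrm dy.$$

For each $R$, choose $R'$ to make this less than $1/2$. By Markov's inequality, the whole event has probability bounded away from zero.

On this event, every kept pair has $d^\top D_i\ge\gamma:=(1-\epsilon)R/r$. Some convex combination of the $n$ distinguished pairs has $u=0$, and so has norm at most $\Gamma:=(1+\epsilon)R/r$. Thus (7) applies, with

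$$S\le2(n+3),\qquad T=\frac{\eta(1-\epsilon)^2R^2}{2}\cdot\frac{k}{N^{1+2/m}}.$$

The bound on $S$ does not depend on $R$, and $\Gamma\to0$ for fixed $R$. Choosing $R$ large, Lemma B.3 gives $d^\top\widehat\theta_k\ge(1-\epsilon)^2/(1+\epsilon)$ for all large $N$. Since $\epsilon$ is arbitrary, the claim follows. □

### B.5 The limiting bargaining powers

Call $(w,b)$ *feasible* for a point configuration if $w^\top y+b^\top u\ge1$ at each of its points.

**Finitely many points matter.** Almost surely $\min_\Pi\|y\|_1>0$, so $\Pi$ has a feasible pair with $b=0$.

Every feasible pair has $w>0$. Indeed, suppose $w_j\le0$. For every rational $\epsilon>0$ and every $i$, the set $\{y_l<\epsilon\text{ for all }l\ne j\}\times U_i$ has infinite intensity and so contains a point. One of these $n$ points has $b^\top u\le0$. Feasibility then gives $1\le\epsilon\|w\|_1$, which fails for small $\epsilon$.

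The windows $B_R=\{\|y\|_1\le R(1+\|u\|)\}$ have finite $\mathrm dy\,g\,\mathrm du$ measure. Given $K$, let $\mathcal F_R$ be the set of pairs feasible for $\Pi\cap B_R$ with $w^\top Gw\le K$. These sets decrease with $R$. They are compact once the window contains a point with $u\in U_i$ for each $i$. Their intersection lies in the open set $\{w>0\}$, so some $\mathcal F_R$ does too.

We can therefore choose deterministic $K$, $\epsilon\le1$, and $R\ge2/\epsilon^2$ such that, with probability as close to one as desired, $\mathcal F_R$ contains a pair with $w^\top Gw\le K-1$ and

$$\mathcal F_R\subset\{\min_jw_j\ge\epsilon,\ \|b\|\le1/\epsilon\}.$$

For $(w,b)\in\mathcal F_R$ and any $(y,u)\notin B_R$,

$$w^\top y+b^\top u\ge\epsilon\|y\|_1-\|u\|/\epsilon\ge1+\tfrac\epsilon2\|y\|_1.\tag{8}$$

All constraints outside the window thus hold automatically.

It follows that $w^\top Gw$ attains its minimum over the feasible pairs for $\Pi$, at a unique $w^\Pi>0$. The Karush–Kuhn–Tucker conditions for the finite problem express $Gw^\Pi$ as a nonzero nonnegative combination of the vectors $y$. Hence $Gw^\Pi>0$. By Lemma B.1, the direction of $A^\top w^\Pi$ is $d(\Lambda)$, where

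$$\Lambda_j=\frac{w_j^\Pi(Gw^\Pi)_j}{(w^\Pi)^\top Gw^\Pi}.$$

**Convergence of training.** Couple $\Pi_N$ and $\Pi$ to agree on $B_R$. By (8), both have the feasible set $\mathcal F_R$ below level $K$.

The shortest vector $\bar\theta$ with $\bar\theta^\top D_i\ge1$ for all kept pairs is $rA^\top w_N+b_N$, where $(w_N,b_N)$ minimizes $w^\top Gw+\|b\|^2/r^2$ over the feasible pairs for $\Pi_N$. For $r>1/\epsilon$, this minimizer lies in $\mathcal F_R$, and $w_N^\top Gw_N$ exceeds the minimum of $w^\top Gw$ by at most $(\epsilon r)^{-2}$. Strong convexity gives $w_N\to w^\Pi$.

Apply (7) with $d=\bar\theta/\|\bar\theta\|$ and the maximum margin $\gamma=\Gamma=1/\|\bar\theta\|$, which has order $1/r$. Then $T\to\infty$. By (8),

$$S\le2\,\#(\Pi\cap B_R)+2\sum_{\Pi_N}e^{-\epsilon\|y\|_1/2},$$

and the right side has bounded expectation. Lemma B.3 shows that $\widehat\theta_k-d\to0$ in probability. This proves convergence in law to $d(\Lambda)$. Full support follows from Theorem 1(b).

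*Proof of Theorem 2(a).* Fix $t\in\mathbb R^m$ with $\sum_jt_j=0$. Let $\Pi^s$ be the image of $\Pi$ under $y_j\mapsto e^{st_j}y_j$. This map preserves volume, so $\Pi^s$ has the law of $\Pi$. Its feasible weights are $w^s_j=e^{-st_j}w_j$, with $w$ feasible for $\Pi$. Put

$$\phi(s)=\min_w\tfrac12\log\big((w^s)^\top Gw^s\big).$$

For bounded $s$, the minimum can be restricted to a fixed compact set that excludes zero, and its minimizer is unique. By the envelope theorem, $\phi$ is locally Lipschitz and its derivative is found by differentiating at the minimizer. This gives $\phi'(s)=-t^\top\Lambda(\Pi^s)$, and therefore

$$|\phi(1)-\phi(0)|\le\|t\|_\infty,\qquad\mathbb E[\phi(1)-\phi(0)]=-t^\top\mathbb E\Lambda.$$

The variables $\phi(0)$ and $\phi(1)$ have the same law. Clipping both to $[-c,c]$ and letting $c\to\infty$ shows, by dominated convergence, that their difference has mean zero. Thus $t^\top\mathbb E\Lambda=0$ whenever $\sum_jt_j=0$. The entries of $\mathbb E\Lambda$ are equal and sum to one. □

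*Proof of Theorem 2(b).* After applying $\iota$ and a dilation, $\Pi$ has unit intensity in the wedge $\{x:Ax\ge0\}$. The direction $d(\Lambda)$ points to the nearest point of its convex hull.

Parametrize the directions $d=d(\lambda)$ by their angle $\varphi$. The line $d^\top x=1$ meets the wedge in a chord with endpoints $\iota(1/w_1,0)$ and $\iota(0,1/w_2)$. Since $Ad=(\lambda_1/w_1,\lambda_2/w_2)$, the point $d$ splits this chord into lengths $\alpha_1,\alpha_2$ with $\lambda_1=\alpha_1/\alpha$, where $\alpha=\alpha_1+\alpha_2$.

These lengths are the tangents of the angles from $d$ to the sides of the wedge. For a suitable orientation, $\alpha_1'=1+\alpha_1^2$ and $\alpha_2'=-(1+\alpha_2^2)$. Hence

$$\frac{\mathrm d\lambda_1}{\mathrm d\varphi}=\frac{1+\alpha_1\alpha_2}{\alpha}.\tag{9}$$

Up to null events, the nearest point is $sd$ exactly when the triangle $\{d^\top x<s\}$, of area $s^2\alpha/2$, is empty and one of the following holds.

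- A point of $\Pi$ lies at $sd$. Its area element is $s\,\mathrm ds\,\mathrm d\varphi$.
- Two points lie on the line $d^\top x=s$, on opposite sides of $sd$, at distances $x_1<s\alpha_1$ and $x_2<s\alpha_2$. Their joint volume element is $(x_1+x_2)\,\mathrm dx_1\mathrm dx_2\,\mathrm ds\,\mathrm d\varphi$.

By the Mecke formula (Schneider and Weil, 2008), the density of $\varphi$ is obtained by integrating the probability of an empty triangle against these elements. It equals

$$\int_0^\infty\Big(s+\tfrac12s^3\alpha_1\alpha_2\alpha\Big)e^{-s^2\alpha/2}\,\mathrm ds=\frac{1+\alpha_1\alpha_2}{\alpha}.$$

Comparison with (9) shows that $\Lambda_1$ is uniform. □

*Proof of Theorem 2(c).* Put $q=p-m$. Dilations of $y$ and invertible linear changes of $u$ leave $\Lambda$ unchanged. Order the points by $t_i=(w^\star)^\top y_i$. We may assume that the $t_i^m$ are unit-rate Poisson arrivals and that the $u_i$ are independent $\mathcal N(0,I_q)$ vectors.

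The vectors $(w^\star_jy_{ij}/t_i)_j$ are independent, uniform on the simplex, and independent of $(t,u)$. By (1),

$$\iota(y_i)=t_i(d_\star+\zeta_i),$$

where the $\zeta_i$ are independent, centered, orthogonal to $d_\star$, and bounded in terms of $G$.

**Reduction to a weighted average.** Consider $\gamma_\star=\max_b\min_i(t_i+b^\top u_i)>0$. Almost surely the objective is nonnegative only on a bounded set of $b$, and $t_i/\|u_i\|\to\infty$. The problem thus reduces to a finite linear program. Duality gives a probability vector $\mu$, depending only on $(t,u)$, with

$$\sum_i\mu_iu_i=0,\qquad\sum_i\mu_it_i=\gamma_\star.$$

Put $\nu_i=\mu_it_i/\gamma_\star$ and $\bar\zeta=\sum_i\nu_i\zeta_i$. The weights $w^\star/\gamma_\star$ are feasible, so $\|A^\top w^\Pi\|\le1/\gamma_\star$. Averaging the constraints on $w^\Pi$ with $\mu$ gives $d^\top(d_\star+\bar\zeta)\ge1$ for $d=d(\Lambda)$. Equivalently, $\frac12\|d-d_\star\|^2\le(d-d_\star)^\top\bar\zeta$. Therefore

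$$\mathbb E\|d(\Lambda)-d_\star\|^2\le4\,\mathbb E\|\bar\zeta\|^2\le C_G\,\mathbb E\max_i\nu_i.$$

It remains to show that $\max_i\nu_i\to0$ in probability. Let $n_0,n_1,n_2$ be the ceilings of $q^{0.9},q^{1.1},q^{1.2}$. Each statement below holds with probability tending to one. We condition on a sequence with $1/2\le t_i/i^{1/m}\le2$ for all $i\ge n_0$. The Gaussian matrix and VC estimates used are standard (Vershynin, 2018).

**A lower bound on $\gamma_\star$.** The matrix with rows $u_1,\dots,u_{n_0}$ has smallest singular value at least $\sqrt q/2$. The shortest $b$ with $b^\top u_i=t_{n_0}$ for all $i\le n_0$ thus has $\|b\|\le2t_{n_0}\sqrt{n_0/q}$. For $i>n_0$,

$$\Pr\{b^\top u_i<-t_i/2\}\le\exp\big(-c(q/n_0)(i/n_0)^{2/m}\big).$$

These bounds sum to $o(1)$, so $\gamma_\star\ge t_{n_0}/2$.

**The support of $\mu$.** Half-spaces have VC dimension $q+1=o(n_1)$, so their empirical frequencies among $u_1,\dots,u_{n_1}$ converge uniformly. In particular, every unit $b$ has $b^\top u_l\le-1$ for some $l\le n_1$.

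For $i>n_2$, let $(\gamma^{(i)},b^{(i)})$ solve the program with point $i$ omitted. Then $\gamma^{(i)}>0$ and $\gamma^{(i)}+\|b^{(i)}\|\le t_{n_1}\le t_i/2$. If this solution satisfies constraint $i$ strictly, it solves the full program, and complementary slackness gives $\mu_i=0$. Since $b^{(i)}$ is independent of $u_i$, this fails with probability at most $\exp(-t_i^2/(8t_{n_1}^2))$. These bounds sum to $o(1)$, so $\mu$ is supported on $i\le n_2$.

**The size of each weight.** For distinct $i,l\le n_2$, Gaussian tail bounds give $\|u_i\|^2\ge q/2$ and $|u_i^\top u_l|\le q^{0.6}$. Taking the inner product of $\sum_l\mu_lu_l=0$ with $u_i$ gives $\mu_i\le2q^{-0.4}$. Hence

$$\max_i\nu_i\le4q^{-0.4}\,t_{n_2}/t_{n_0}=O(q^{-0.4+0.3/m})\to0.$$

By (1), the powers are continuous functions of the direction, which completes the proof. □

### B.6 Label sources and thresholds

*Proof of Proposition 3.* The difference $D$ has density $2\varrho\pi$, so the tail condition holds in every case. For (a)–(d), we check the rest of Assumption 1 and apply Theorem 1(a). Constant Jacobian factors play no role.

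(a) The density is continuous. It is positive at zero because $\pi(0)=1/2$.

(b) Append $h$ as a row of $A$. On the resulting orthant, the kept density is $2\varrho$, which is continuous and positive at zero.

(c) Let the directions be $h_l$ and the mixture weights be $\rho_l$. For almost every $u\in W$, all $h_l^\top u$ are nonzero. Thus condition 2 holds, with

$$f_0(u)\propto\varrho(u)\sum_l\rho_l\mathbb 1\{h_l^\top u>0\}.$$

Given a nonzero $b\in W$, the projection of some $h_l$ is not a positive multiple of $b$. The open cone $\{u\in W:b^\top u<0<h_l^\top u\}$ is then nonempty, and $f_0$ is positive on it near zero.

(d) Delete the rows with $\tau_j>0$ and absorb their indicators $\mathbb 1\{a_j^\top x\ge-\tau_j\}$ into $f$. Each indicator equals one near the origin and is continuous at almost every point of the enlarged kernel. The hypothesis of (c) persists when the kernel grows. The preceding checks used positivity only near the origin, so they still apply.

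(e) Let $x_0$ be the shortest vector in the kept set $\{x:Ax\ge|\tau|\mathbf 1\}$. By homogeneity, $d=x_0/\|x_0\|$ is the max–min direction. The projection inequality gives $d^\top x\ge\gamma:=\|x_0\|$ on the kept set, so $L(\rho d)\le e^{-\gamma\rho}$.

For any $\Gamma>\gamma$, the kept pairs with $\|D\|\le\Gamma$ have positive probability, say $2c_0$. Hence $L(\theta)\ge c_0e^{-\Gamma\|\theta\|}$. Lemma B.3 with $S=1/c_0$ gives $\liminf_kd^\top\widehat\theta_k\ge\gamma/\Gamma$. Letting $\Gamma\downarrow\gamma$ finishes the proof. □
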